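\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ch}{\mathsf{h}}

\title{A short proof of the rate-distortion bound for latent inner products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $X$ be the Gram matrix of $n$ independent Gaussian or spherical vectors in $\R^d$. Mao and Zhang showed that the rate-distortion function of $X$ is at least of order $n \min\{n,d\} \log(1/D)$, and deduced that latent inner products cannot be recovered from a random geometric graph of too high a dimension. In this note, we give a short proof of their bound that covers both distributions and all dimensions at once. We apply the Shannon lower bound to the first rows of $X$, whose entropy is estimated one entry at a time in Gram--Schmidt coordinates. The argument also yields the optimal coefficient of $\log(1/D)$, which they left as an open problem.
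\end{abstract}

\section{Introduction}

In a random geometric graph, the vertices carry hidden vectors $z_1, \dots, z_n \in \R^d$, and the probability of an edge depends on the vectors at its endpoints. The recovery problem is to estimate the Gram matrix $X = (\langle z_i, z_j \rangle)_{i,j=1}^n$ from the graph. Spectral methods are known to solve it in a range of dimensions \cite{LS23,FZ26,MM26}. In the other direction, Mao and Zhang \cite{MZ24} proved that no estimator is consistent when $d \gtrsim n h(p)$, where $p$ is the edge density and $h$ is the binary entropy function. Their conclusion follows in a few lines from their main theorem, a lower bound on the rate-distortion function of $X$.

The proof of that theorem in \cite{MZ24} has four parts. For Gaussian vectors with $d$ a small fraction of $n$, it adapts an argument of Lee, Wu, and Bresler \cite{LWB17}: an estimate of $X$ is converted into an estimate of the vectors up to rotation. This takes the Powers--St{\o}rmer inequality, covering numbers of the orthogonal group, and a bound on the norm of a random matrix. For $d \ge n$, it combines the Shannon lower bound \cite{Sha59} with the exact entropy of the Wishart distribution and an analysis of multivariate gamma and digamma functions. The remaining values of $d$ are handled through a principal submatrix, and spherical vectors through a further reduction. We know of no other proof of the theorem.\footnote{The acknowledgments of \cite{MZ24} mention a concurrent approach by Li, Ma, and Schramm to a similar result on graphs, which we have not seen. For smooth kernels, \cite{MWX26} obtains a recovery lower bound by analyzing the posterior distribution instead.}

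In this note, we show that the Shannon lower bound alone suffices. It cannot be applied to all of $X$ when $d < n$, since $X$ then has no density. However, the upper-triangular entries in the first $\min\{n,d\}$ rows do have a joint density (on the sphere, we omit the diagonal and one row). By symmetry, these rows can be taken to be the ones that are estimated most accurately. If their entries are exposed in order, then each off-diagonal entry is an affine function of one new coordinate of one latent vector. The chain rule thus reduces the theorem to three scalar estimates.

The ingredients are classical. Using the Shannon lower bound and passing to a submatrix are both ideas present in \cite{MZ24}. The Gram--Schmidt coordinates are those of the Bartlett decomposition \cite{Bar33}. The singular Wishart distribution is known to have a density in the entries that we select \cite{Sri03}, and \cite{OA21} derives it from the same triangular change of variables. For unit vectors, see \cite{FZ18} and \cite[Lemma~4]{CZ25} for related parametrizations. Exposing one vertex at a time is also a familiar step in detection lower bounds \cite{BBN20}. Our contribution is to combine these tools into a single argument for all $n$ and $d$.

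\section{Main results}

Throughout, logarithms are natural and $n \land d := \min\{n,d\}$. We write $I$ for mutual information, $H$ for entropy, and $\ch$ for differential entropy, whose basic properties can be found in \cite{CT06,PW24}.

\begin{definition}[Rate-distortion function]
For a random matrix $X \in \R^{n \times n}$, a loss $L$, and $D > 0$, let $R_X^L(D)$ be the infimum of $I(X;Y)$ over all random $Y \in \R^{n \times n}$, jointly distributed with $X$, such that $\E L(X,Y) \le D$.
\end{definition}

We consider i.i.d.\ vectors $z_1, \dots, z_n \in \R^d$ from one of two models, indexed by $s \in \{0,1\}$. In the \emph{Gaussian model} ($s=0$), their law is $\cN(0, \frac 1d I_d)$. In the \emph{spherical model} ($s=1$), it is uniform on the unit sphere. As in \cite{MZ24}, set
$$
X_{ij} := \langle z_i, z_j \rangle, \qquad L(X,Y) := \frac{d}{n(n+1)} \|X - Y\|_F^2 .
$$

\begin{theorem}[Rate-distortion function of a Gram matrix]
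\label{thm:main}
For positive integers $n$ and $d$, let $k := (n \land d) - s$ and $N := k(n-s) - \binom k2$. In either model, for every $D > 0$,
\begin{equation}
\label{eq:main}
R_X^L(D) \ge \frac N2 \log \frac{1}{2^{11} D} .
\end{equation}
In particular, if $k \ge 1$ and $0 < D < 2^{-22}$, then
\begin{equation}
\label{eq:mz}
R_X^L(D) \ge \frac{1}{16} \, n (n \land d) \log \frac 1D .
\end{equation}
\end{theorem}

Inequality \eqref{eq:mz} is Theorem~2.2 of \cite{MZ24}, with $c = 2^{-22}$. The condition $k \ge 1$ excludes only the spherical model with $n=1$ or $d=1$. These cases are not excluded in \cite{MZ24}, but the statement is false for them: $X$ takes at most $2^{n-1}$ values, so $R_X^L(D) \le (n-1) \log 2$ for all $D$.

The integer $N$ counts the degrees of freedom of $X$, and we check in Section~\ref{sec:sharp} that the coefficient $N/2$ cannot be increased for any $n$ and $d$. In the Gaussian model with $(n \land d)/n \to \alpha$ and $n \to \infty$, it is asymptotic to $(\frac 12 - \frac \alpha 4) \, n (n \land d)$. This answers the question in \cite{MZ24} about the sharp leading constant, interpolating between the values $1/2$ and $1/4$ discussed there.

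The entropy counting argument of \cite{MZ24} now takes the following explicit form.

\begin{corollary}[Random geometric graph]
Assume $k \ge 1$. Let $A$ be a random graph on $n$ vertices with average edge density $p \in (0,1)$, depending on $z_1, \dots, z_n$ in any way. Let $h(p) := -p \log p - (1-p) \log(1-p)$. Every estimator $\hat X = \hat X(A)$ satisfies
$$
\E L(X, \hat X) \ge 2^{-11} \exp\Big( - \frac{4 n h(p)}{n \land d} \Big) .
$$
If $d \ge c n h(p)$ for some $c > 0$, the right-hand side is at least $2^{-11} e^{-4 \max\{1, 1/c\}}$.
\end{corollary}

\begin{proof}
Subadditivity of entropy and concavity of $h$ give $I(X; \hat X) \le H(A) \le \binom n2 h(p)$. Hence, by \eqref{eq:main}, $\E L(X,\hat X) \le D$ forces $D \ge 2^{-11} \exp(-n^2 h(p)/N)$. Finally, $N \ge n (n \land d)/4$ by \eqref{eq:count} below, and $h(p) \le 1$.
\end{proof}

Corollary~2.4 of \cite{MZ24}, on one-bit matrix completion, follows in the same way from the entropy bound given there.

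\paragraph{Open problems.}
Two questions are beyond the reach of this argument.
\begin{itemize}
\item \emph{Constant distortion:} The bound \eqref{eq:main} is sharp only in its leading term as $D \to 0$. What is the limit of $R_X^L(D)/n^2$ when $D$ is fixed and $d/n$ converges?
\item \emph{Anisotropic vectors:} We rely on rotation invariance. A version for $\cN(0,\Sigma)$ that reflects the spectrum of $\Sigma$ would complement the upper bounds of \cite{MM26}.
\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}

If $k = 0$, then $N = 0$ and there is nothing to prove, so assume $k \ge 1$. We will use only the entries
$$
W := (X_{ij})_{(i,j) \in S}, \qquad S := \{ (i,j) : 1 \le i \le k, \ i+s \le j \le n \} .
$$
Since $k \le n-s$ and $k \ge (n \land d)/2$, their number is
\begin{equation}
\label{eq:count}
|S| = N = \frac{k(2n - 2s - k + 1)}{2} \ge \frac{nk}{2} \ge \frac{n(n \land d)}{4} .
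\end{equation}

\subsection{Scalar estimates}

Let $\zeta = (\zeta_1, \dots, \zeta_d)$ have the law of $z_1$, and let $r_i := (\zeta_i^2 + \dots + \zeta_d^2)^{1/2}$.

\begin{lemma}
\label{lem:scalar}
For $1 \le i \le d-s$ and $m := d-i+1$, we have
\begin{enumerate}
\item[(a)] $\E \log r_i \ge \log \big( \frac 12 \sqrt{m/d} \big)$;
\item[(b)] $\ch(\zeta_i \mid \zeta_1, \dots, \zeta_{i-1}) \ge - \frac 12 \log d$;
\item[(c)] $\ch(r_i^2) \ge \E \log r_i - \frac 12 \log d$ in the Gaussian model.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A standard normal $g$ has $\E \log |g| = -(\gamma + \log 2)/2 > - \log 2$, where $\gamma = 0.577\ldots$ is Euler's constant. So in the Gaussian model,
\begin{equation}
\label{eq:log}
\E \log |\zeta_a| \ge \log \frac{1}{2 \sqrt d} \qquad \text{for every } a .
\end{equation}
Dividing the Gaussian vector by its norm can only increase the left-hand side, because $\E \log \|\zeta\|_2 \le \frac 12 \log \E \|\zeta\|_2^2 = 0$. Thus \eqref{eq:log} holds in both models. Now (a) follows from the AM--GM inequality $r_i \ge \sqrt m \, |\zeta_i \cdots \zeta_d|^{1/m}$.

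(b) In the Gaussian model, the entropy equals $\frac 12 \log (2 \pi e/d)$. In the spherical model, $i \le d-1$. Given $\zeta_1, \dots, \zeta_{d-2}$, the pair $(\zeta_{d-1}, \zeta_d)$ is uniform on a circle of known radius $r$. So $\zeta_{d-1}$ has conditional density $1/(\pi \sqrt{r^2 - t^2})$, which equals $1/(\pi |\zeta_d|)$ at $t = \zeta_{d-1}$. As the coordinates are exchangeable and conditioning reduces entropy, \eqref{eq:log} gives
$$
\ch(\zeta_i \mid \zeta_1, \dots, \zeta_{i-1}) \ge \ch(\zeta_{d-1} \mid \zeta_1, \dots, \zeta_{d-2}) = \E \log (\pi |\zeta_d|) \ge \log \frac{\pi}{2 \sqrt d} .
$$

(c) The density $f(t) \propto t^{m-1} e^{-t^2/2}$ of $\sqrt d \, r_i$ is largest at $t_0 = \sqrt{m-1}$. We have $(\log f)'(t_0) = 0$ and $(\log f)'' \ge -2$ on $(t_0, \infty)$, so $1 \ge f(t_0) \int_0^\infty e^{-u^2} du$. Hence $f \le 2$ and $\ch(r_i) \ge - \log (2 \sqrt d)$. A change of variables gives $\ch(r_i^2) = \ch(r_i) + \E \log (2 r_i)$, which proves (c).
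\end{proof}

\subsection{Entropy of the first $k$ rows}
\label{sec:entropy}

\begin{lemma}
\label{lem:entropy}
The vector $W$ has a density on $\R^N$, and $\ch(W) \ge - N \log (2e \sqrt d)$.
\end{lemma}

\begin{proof}
The vectors $z_1, \dots, z_{n \land d}$ are almost surely linearly independent. Let $e_1, \dots, e_{n \land d}$ be their Gram--Schmidt orthonormalization, and put $T_{ja} := \langle z_j, e_a \rangle$. Since $z_i$ lies in the span of $e_1, \dots, e_i$,
\begin{equation}
\label{eq:triangular}
X_{ij} = T_{ii} T_{ji} + \sum_{a < i} T_{ia} T_{ja} \qquad \text{for } (i,j) \in S .
\end{equation}
The vectors $e_a$ with $a < j$ depend only on $z_1, \dots, z_{j-1}$, while $z_j$ is independent of these and rotation invariant. Therefore, given $z_1, \dots, z_{j-1}$, the vector $(T_{j1}, \dots, T_{j, j \land d})$ has the law of $(\zeta_1, \dots, \zeta_{j-1}, r_j)$ if $j \le d$, and the law of $\zeta$ if $j > d$. In particular, $T_{ii}$ has the law of $r_i$.

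Order the pairs $(i,j) \in S$ first by $j$ and then by $i$, and let
$$
\cF_{ij} := (z_1, \dots, z_{j-1}, T_{j1}, \dots, T_{j,i-1}) .
$$
By \eqref{eq:triangular}, $\cF_{ij}$ determines all entries of $W$ that precede $X_{ij}$. It also determines the sum over $a<i$ in \eqref{eq:triangular}. If $i < j$, it determines $T_{ii} > 0$ as well, so $X_{ij}$ is a known affine function of $T_{ji}$, and
$$
\ch(X_{ij} \mid \cF_{ij}) = \E \log T_{ii} + \ch(T_{ji} \mid \cF_{ij}) = \E \log r_i + \ch(\zeta_i \mid \zeta_1, \dots, \zeta_{i-1}) .
$$
The case $i = j$ occurs only in the Gaussian model. There $T_{ii}$ is independent of $\cF_{ii}$, so $\ch(X_{ii} \mid \cF_{ii}) = \ch(r_i^2)$. In both cases, $X_{ij}$ has a conditional density, and Lemma~\ref{lem:scalar} gives
$$
\ch(X_{ij} \mid \cF_{ij}) \ge \E \log r_i - \frac 12 \log d \ge - \log (2 \sqrt d) - \frac 12 \log \frac{d}{d-i+1} .
$$

It follows that $W$ has a density. Its entries have finite variance, so the entropies in its chain rule are well defined and bounded above. Since conditioning reduces entropy,
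$$
\ch(W) \ge \sum_{(i,j) \in S} \ch(X_{ij} \mid \cF_{ij}) \ge - N \log (2 \sqrt d) - \frac n2 \sum_{i=1}^k \log \frac{d}{d-i+1} .
$$
As $k \le d$, the last sum is at most $\sum_{i=1}^k \log \frac{k}{k-i+1} = \log (k^k/k!) \le k$. Finally, $nk/2 \le N$ by \eqref{eq:count}.
\end{proof}

\subsection{Applying the Shannon lower bound}

Let $Y$ satisfy $\E L(X,Y) \le D$. Applying a fixed permutation to the rows and columns of both $X$ and $Y$ preserves the law of $X$, the loss, and $I(X;Y)$. We may therefore assume that the expected row error $\sum_{j=1}^n \E (X_{ij} - Y_{ij})^2$ is nondecreasing in $i$. Then $\hat W := (Y_{ij})_{(i,j) \in S}$ satisfies
$$
\E \|W - \hat W\|_2^2 \le \frac kn \, \E \|X - Y\|_F^2 \le \frac{k(n+1) D}{d} \le \frac{4 N D}{d} ,
$$
where the last step uses $n+1 \le 2n$ and \eqref{eq:count}.

The Shannon lower bound \cite{Sha59} (see also \cite[Chapter~26]{PW24}) states that if $W \in \R^N$ has finite differential entropy and $\E \|W - \hat W\|_2^2 \le N \sigma^2$, then $I(W; \hat W) \ge \ch(W) - \frac N2 \log (2 \pi e \sigma^2)$. It holds because $\ch(W \mid \hat W) \le \ch(W - \hat W)$ and the Gaussian maximizes entropy for a given second moment. Together with data processing and Lemma~\ref{lem:entropy}, it yields
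$$
I(X;Y) \ge I(W; \hat W) \ge - N \log (2e \sqrt d) - \frac N2 \log \frac{8 \pi e D}{d} = \frac N2 \log \frac{1}{32 \pi e^3 D} .
$$
Since $32 \pi e^3 < 2^{11}$, this proves \eqref{eq:main}. For $D < 2^{-22}$, the logarithm in \eqref{eq:main} is at least $\frac 12 \log \frac 1D$, and \eqref{eq:mz} follows from \eqref{eq:count}. The proof of Theorem~\ref{thm:main} is complete. \qed

\subsection{Sharpness of the leading term}
\label{sec:sharp}

This last observation is not needed for the theorem. Fix $n$ and $d$, and allow implicit constants to depend on them. We claim that $R_X^L(D) = \frac N2 \log \frac 1D + O(1)$ as $D \to 0$.

The matrix $T \in \R^{n \times (n \land d)}$ of Section~\ref{sec:entropy} satisfies $X = T T^\top$, and its $j$th row is supported on the first $j \land d$ coordinates. Counting $S$ by columns gives $N = \sum_{j=1}^n ((j \land d) - s)$. For $\delta \in (0,1)$, round each entry of $T$ to the nearest multiple of $\delta$, call the result $\hat T$, and let $Y := \hat T \hat T^\top$. Then $\E L(X,Y) = O(\delta^2)$.

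In the Gaussian model, $T$ has $N$ nonzero entries. Each has finite variance, and so has entropy at most $\log \frac 1\delta + O(1)$ after rounding. In the spherical model, the $j$th row lies on the unit sphere of $\R^{j \land d}$, which meets $O(\delta^{1 - (j \land d)})$ cells of the grid. In both models, $I(X;Y) \le H(\hat T) \le N \log \frac 1\delta + O(1)$. Taking $\delta$ to be a small multiple of $\sqrt D$ gives the upper bound in the claim, and \eqref{eq:main} gives the lower bound.

\end{document}
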